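\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Decomposition Theorem for\\ Treespace Fr\'echet Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet mean of a sample of phylogenetic trees minimizes the sum of squared treespace distances to the sample. It is often an unresolved tree, where this sum has no gradient. Skwerer, Provan and Marron obtained optimality conditions at such trees from a decomposition theorem: a directional derivative is the sum of a term for the edges already present and a term for the edges being added. We prove this theorem in half a page from the triangle inequality and convexity, without geodesic supports, vistal cells, angles or tangent cones. We also derive the required convexity directly from the definition of the metric, so that the proof depends on no curvature theory. One further inequality yields the decomposition of iterated derivatives and the nested optimality conditions.
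\end{abstract}

\section{Introduction}\label{sec:intro}

Billera, Holmes and Vogtmann \cite{BHV} made the set of phylogenetic trees with given leaves into a metric space by gluing together Euclidean orthants, one for each tree topology. In this space, BHV treespace, a sample is averaged by minimizing its Fr\'echet function $F$, the sum of squared distances to the sample trees. The minimizer often lies on a face shared by several orthants, and there optimality has to be tested with directional derivatives.

A direction issuing from such a tree has a tangent part, which changes the lengths of existing edges, and a normal part, which creates new edges. The main theorem of Skwerer, Provan and Marron \cite[Thm.~4.3]{SPM} says that the derivative of $F$ is the sum of its derivatives along the two parts. Their optimality conditions rest on this fact.

This paper gives a short proof of that theorem. Let $g(p)$ be the derivative of $F$ at a tree $X$ in the direction $p$. Since $F$ is convex, $g$ is subadditive. A shortest path from $X$ to a sample tree keeps every edge of $X$ for a short time, and the triangle inequality through an early point of the path gives $g(u)+g(-u)\le 0$ for every tangent $u$. Hence, for every normal $v$,
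\[
g(u+v)\le g(u)+g(v)\le g(u)+g(-u)+g(u+v)\le g(u+v),
\]
and the decomposition follows. The normal derivative $g(v)$ is never computed.

Sec.~\ref{sec:background} fixes notation, and Sec.~\ref{sec:discussion} compares the argument with earlier work. The theorems are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:analysis}; the proof of the main theorem is Sec.~\ref{sec:mainproof}. Sec.~\ref{sec:conclusion} comments on the scope of the method.

\section{Background}\label{sec:background}

\subsection{Phylogenetic trees and BHV treespace}

A \emph{split} is a partition of the leaf labels $\{0,1,\dots,r\}$ into two nonempty parts. Two splits are \emph{compatible} if a part of one is disjoint from a part of the other, and a set of splits is compatible if its members are pairwise compatible. We identify a \emph{tree} with its vector of edge lengths. This is a nonnegative vector $X=(x_e)$, indexed by all splits, whose \emph{edge set} $E_X=\{e:x_e>0\}$ is compatible. Treespace $\T_r$ is the set of these vectors. It makes no difference below whether leaf edges are included.

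For a compatible set $E$, the closed \emph{orthant} $\Or(E)$ consists of the trees with $E_X\subseteq E$. We put $\Or(X)=\Or(E_X)$. We write $\norm{\cdot}$ for the Euclidean norm and $m(X)$ for the length of the shortest edge of $X$, with $m(0)=\infty$.

\subsection{Treespace geodesics}

The distance $d(X,T)$ is the infimum of the Euclidean lengths of polygonal paths from $X$ to $T$ in $\T_r$. We use three properties.
\begin{itemize}
\item[(G1)] $d(X,T)\ge\norm{X-T}$. If $X$ and $T$ share an orthant, equality holds and the shortest path is the line segment.
\item[(G2)] Any two trees are joined by a shortest path.
\item[(G3)] For each tree $T$, the function $d(\cdot,T)^2$ is convex on every orthant.
\end{itemize}
Property (G1) is immediate. Properties (G2) and (G3) are standard, because $\T_r$ is a CAT(0) space \cite[Lem.~4.1]{BHV}; see also \cite{Sturm}. They are proved from the definition in Sec.~\ref{sec:convexity}.

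\subsection{Fr\'echet functions and directional derivatives}

Fix trees $T^1,\dots,T^n$. Their \emph{Fr\'echet function} is
\[
F(X)=\sum_{i=1}^n d(X,T^i)^2 .
\]
On each orthant it is convex by (G3), and locally Lipschitz by (G1) and the triangle inequality.

Let $X\in\Or(E)$. A vector $u$ is \emph{tangent} at $X$ if it vanishes outside $E_X$, and a vector $v$ is \emph{normal} at $X$ if $v\in\Or(E\setminus E_X)$. The sums $p=u+v$ are the \emph{feasible} directions, those with $X+\alpha p\in\Or(E)$ for small $\alpha>0$. They form a convex cone. For a convex, locally Lipschitz function $\varphi$ on $\Or(E)$ and a feasible $p$, put
\[
D\varphi(X;p)=\lim_{\alpha\downarrow0}\frac{\varphi(X+\alpha p)-\varphi(X)}{\alpha}.
\]
The quotient is monotone and bounded near $\alpha=0$, so the limit exists and is finite. It is positively homogeneous and Lipschitz in $p$. If it is linear on tangent vectors, the tangent vector representing it is the \emph{restricted gradient} $\nabla\varphi(X)$. For $Y\in\Or(E)$, the derivative of $F$ along the geodesic from $X$ to $Y$ is
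\[
F'(X,Y)=DF(X;Y-X).
\]

\section{Problem Discussion}\label{sec:discussion}

Convexity alone does not give a decomposition. The function $\varphi(W)=\norm{W-X}$ is convex, but $D\varphi(X;u+v)=(\norm{u}^2+\norm{v}^2)^{1/2}$. The earlier arguments known to us rule out this behavior for $F$ by finding a formula for its derivative in every direction.

The proof in \cite{SPM}, which also appears in Skwerer's thesis \cite{Skwerer}, starts from the Owen--Provan characterization of geodesics by support sequences \cite{OP} and from the subdivision of treespace into vistal cells, on which the supports are constant \cite{MOP}. It differentiates the distance formula in a cell, checks that the result does not depend on the choice of support, and matches the support pairs of a direction with those of its normal part. Barden and Le \cite{BL} characterize Fr\'echet means on arbitrary faces through a detailed study of the logarithm map.

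The shortest earlier route we know is geometric. The first variation formula for CAT(0) spaces \cite[Cor.~II.3.6]{BH} expresses $F'$ through Alexandrov angles, and the space of directions at $X$ is the spherical join of its tangent and normal parts. These two steps are Thm.~3 and Lem.~2 of Lammers, Tran Van, Nye and Huckemann \cite{LTNH}; see also \cite[Thm.~3.7]{LNH}. Together they give the decomposition without reference to vistal cells. This route needs the CAT(0) property of treespace, the theory of angles, the first variation formula, and the isometry with the join.

The proof below uses none of these. The substance of a first variation formula is its lower bound, and we need only an upper bound. Moreover, we need it only along $\Or(X)$, where it is a Euclidean calculation.

The ingredients have precedents. Bounding a distance function from above by moving its base point along a geodesic is Calabi's device \cite{Calabi}. Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite[Thm.~4.5]{GLLN} use the initial segment of a geodesic, together with angle comparison, to find subgradients of distance functions on the cells of a CAT(0) cubical complex. Lem.~\ref{lem:additive} is a textbook property of sublinear functions \cite[Ch.~C]{HL}, and we include its proof. The formula in Lem.~\ref{lem:schedule} is a variational form of the known description of treespace geodesics \cite{Owen,OP}, to which it is linked by the identity $\min_{0<t<1}\bigl(a^2/t+b^2/(1-t)\bigr)=(a+b)^2$ for $a,b>0$. The results of the next section are due to Skwerer, Provan and Marron; our contribution is the proofs.

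\section{Decomposition and Optimality Theorems}\label{sec:results}

\subsection{The decomposition theorem}

Suppose $\Or(X)\subseteq\Or(Y)$. The projection $Y_X$ of $Y$ onto $\Or(X)$ is obtained by setting the coordinates outside $E_X$ to zero. The projection of $Y$ onto the orthogonal space to $\Or(X)$ at $X$ is $Y_\perp=X+(Y-Y_X)$.

\begin{thm}[Decomposition theorem, {\cite[Thm.~4.3]{SPM}}]\label{thm:main}
For all $X,Y\in\T_r$ with $\Or(X)\subseteq\Or(Y)$,
\[
F'(X,Y)=F'(X,Y_X)+F'(X,Y_\perp).
\]
Moreover, $\nabla F(X)$ exists, so that $F'(X,Y_X)=\langle\nabla F(X),Y_X-X\rangle$.
\end{thm}

\noindent The statement in \cite{SPM} also assumes that $X$ and $Y$ lie in a common multi-vistal cell, which we do not need. The proof is in Sec.~\ref{sec:mainproof}.

\subsection{Optimality in an orthant}

A point minimizes a convex function exactly when no directional derivative there is negative. Since tangent directions can be reversed, Thm.~\ref{thm:main} gives the following test.

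\begin{cor}\label{cor:opt}
A tree $X\in\Or(E)$ minimizes $F$ on $\Or(E)$ if and only if $\nabla F(X)=0$ and $DF(X;v)\ge0$ for every $v\in\Or(E\setminus E_X)$.
\end{cor}

\subsection{Nested optimality conditions}

The second condition of Cor.~\ref{cor:opt} can be checked by minimizing $F'(X,Y)$ over a simplex of trees $Y$. This leads to derivatives of $F'(X,\cdot)$, which decompose in turn. We write $\nabla F'(X,Y)$ for the restricted gradient of $F'(X,\cdot)$ at $Y$.

\begin{thm}[{\cite[Thm.~4.4]{SPM}}]\label{thm:second}
Let $\Or(X)\subseteq\Or(Y)\subseteq\Or(E)$, and let $u$ be tangent and $w$ normal at $Y$. Then $\nabla F'(X,Y)$ exists, and
\[
\lim_{\beta\downarrow0}\frac{F'\bigl(X,Y+\beta(u+w)\bigr)-F'(X,Y)}{\beta}
=\langle\nabla F'(X,Y),u\rangle+F'(Y,Y+w).
\]
\end{thm}

A \emph{chain} from $Y^0$ in $\Or(E)$ is a sequence of trees $Y^0,\dots,Y^k$, $k\ge0$, with edge sets $E^0\subsetneq\dots\subsetneq E^k=E$, such that each $P^i=Y^i-Y^{i-1}$ is normal at $Y^{i-1}$. Let $\Delta^i$ be the unit simplex of $\Or(E^i\setminus E^{i-1})$. A vector is perpendicular to $\Delta^i$ when its coordinates in $E^i\setminus E^{i-1}$ are all equal.

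\begin{thm}[{\cite[Thm.~4.5]{SPM}}]\label{thm:nested}
A tree $Y^0\in\Or(E)$ minimizes $F$ on $\Or(E)$ if and only if $\nabla F(Y^0)=0$ and some chain from $Y^0$ satisfies
\[
F'(Y^{i-1},Y^i)\ge0\quad\text{and}\quad\nabla F'(Y^{i-1},Y^i)\perp\Delta^i\qquad(i=1,\dots,k).
\]
\end{thm}

\noindent The quantifier on the chain is implicit in the statement in \cite{SPM}; the existential reading is the one used in its proof. Both theorems are proved in Sec.~\ref{sec:nestedproof}.

\section{Differential analysis of the Fr\'echet function}\label{sec:analysis}

Sec.~\ref{sec:mainproof} proves the decomposition theorem from (G1)--(G3). A reader who accepts these standard properties needs nothing else for that theorem. Sec.~\ref{sec:convexity} proves (G2) and (G3), and Sec.~\ref{sec:nestedproof} treats the two companion theorems.

\subsection{Proof of the decomposition theorem}\label{sec:mainproof}

Put $K(X)=\sum_{i=1}^n\bigl(1+d(X,T^i)/m(X)\bigr)$.

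\begin{lem}\label{lem:upper}
If $X+u$ and $X-u$ lie in $\Or(X)$, then
\[
F(X+u)+F(X-u)-2F(X)\le 2K(X)\norm{u}^2 .
\]
\end{lem}

\begin{proof}
Both sides are sums over the sample, so consider one tree $T$. Put $\delta=d(X,T)$ and $\lambda=(1+\delta/m(X))^{-1}$. Let $Z$ be the point at distance $\lambda\delta$ from $X$ on a shortest path to $T$. Since $\norm{X-Z}\le\lambda\delta<m(X)$, every edge of $X$ is an edge of $Z$. Thus $X$, $X\pm u$ and $Z$ all lie in $\Or(Z)$, where distances are Euclidean. By the triangle inequality and the convexity of the square,
\[
d(X\pm u,T)^2\le\bigl(\norm{X-Z\pm u}+(1-\lambda)\delta\bigr)^2
\le\frac{\norm{X-Z\pm u}^2}{\lambda}+(1-\lambda)\delta^2 .
\]
As $\norm{X-Z}=\lambda\delta$, the two right-hand sides add up to $2\delta^2+2\norm{u}^2/\lambda$.
\end{proof}

\begin{lem}\label{lem:additive}
Let $\varphi$ be convex and locally Lipschitz on $\Or(E)$, let $X\in\Or(E)$, and put $g=D\varphi(X;\cdot)$. Then $g$ is subadditive. Suppose also that, for some constant $c$,
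\begin{equation}\label{eq:second}
\varphi(X+u)+\varphi(X-u)-2\varphi(X)\le c\norm{u}^2
\end{equation}
for all small tangent $u$. Then $g(u+p)=g(u)+g(p)$ for every tangent $u$ and every feasible $p$. In particular, $\nabla\varphi(X)$ exists.
\end{lem}

\begin{proof}
Subadditivity follows from $2\varphi\bigl(X+\tfrac{\alpha}{2}(p+q)\bigr)\le\varphi(X+\alpha p)+\varphi(X+\alpha q)$ on subtracting $2\varphi(X)$, dividing by $\alpha$ and letting $\alpha\downarrow0$. Likewise, \eqref{eq:second} applied to $\alpha u$ gives $g(u)+g(-u)\le0$. Since $p=-u+(u+p)$,
\[
g(u+p)\le g(u)+g(p)\le g(u)+g(-u)+g(u+p)\le g(u+p).
\]
On tangent vectors $g$ is therefore additive and positively homogeneous, hence linear.
\end{proof}

\begin{proof}[\bf Proof of Thm.~\ref{thm:main}]
By Lem.~\ref{lem:upper}, Lem.~\ref{lem:additive} applies to $F$ on $\Or(Y)$ at $X$. Take $u=Y_X-X$ and $p=Y_\perp-X$, whose sum is $Y-X$.
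\end{proof}

\subsection{Convexity from the definition of the metric}\label{sec:convexity}

Fix a compatible set $E$ and a tree $T=(\tau_e)$. Put $A=E\setminus E_T$, $B=E_T\setminus E$ and $C=E\cap E_T$. A \emph{schedule} is a vector $t\in[0,1]^A$, in which $t_a$ is to be the time when edge $a$ disappears. An edge $b\in B$ can then start to grow at time
\[
t_b=\max\{t_a: a\in A\text{ is incompatible with }b\},\qquad\max\emptyset=0 .
\]
For $X\in\Or(E)$ define
\[
Q(X,t)=\sum_{a\in A}\frac{x_a^2}{t_a}+\sum_{b\in B}\frac{\tau_b^2}{1-t_b}+\sum_{e\in C}(x_e-\tau_e)^2,
\]
where $0/0=0$ and $y/0=\infty$ for $y>0$. As a function of $t$, this is lower semicontinuous and is finite at $t\equiv\frac12$, so it attains a finite minimum.

\begin{lem}\label{lem:schedule}
For $X\in\Or(E)$ we have $d(X,T)^2=\min_tQ(X,t)$, and every minimizing schedule satisfies $x_a\le t_a\,d(X,T)$ for all $a\in A$. Properties {\rm(G2)} and {\rm(G3)} hold.
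\end{lem}

\begin{proof}
Let $\gamma:[0,1]\to\T_r$ be a polygonal path from $X$ to $T$ with constant speed $L$. Let $t_a$ be the first time at which $\gamma_a=0$. Each $b\in B$ has length zero at time $0$ and whenever an incompatible edge is present, so $\gamma_b(t_b)=0$. Apply the Cauchy--Schwarz inequality to $\dot\gamma_a$ on $[0,t_a]$, to $\dot\gamma_b$ on $[t_b,1]$, and to $\dot\gamma_e$ on $[0,1]$ for $e\in C$. This gives $Q(X,t)\le\int_0^1\norm{\dot\gamma}^2=L^2$. Hence $\min_tQ(X,t)\le d(X,T)^2$.

Conversely, let $t$ be a minimizing schedule. Move each coordinate linearly from its value in $X$ to its value in $T$ during the corresponding interval $[0,t_a]$, $[t_b,1]$ or $[0,1]$, and hold it constant otherwise. If $a\in A$ and $b\in B$ are present at the same time, then $t_b<t_a$, so they are compatible. Since $A\cup C$ and $B\cup C$ are compatible sets, the resulting path $\gamma$ lies in $\T_r$. Therefore
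\[
d(X,T)^2\le\Bigl(\int_0^1\norm{\dot\gamma}\Bigr)^2\le\int_0^1\norm{\dot\gamma}^2=Q(X,t).
\]
Equality must hold throughout, so $\gamma$ is a shortest path and has constant speed $d(X,T)$. This proves the formula, (G2), and the bound on $x_a$.

Finally, $x^2/t=\sup_{y\in\mathbb{R}}(2yx-y^2t)$ is convex in $(x,t)$. Each $\tau_b^2/(1-t_b)$ is an increasing convex function of $t_b$, which is a convex function of the schedule. So $Q$ is jointly convex, and its minimum over $t$ is convex in $X$. This is (G3).
\end{proof}

\subsection{Proofs of the nested conditions}\label{sec:nestedproof}

Normal derivatives of $F$ depend only on the edge set of the base point \cite[Cor.~1]{LTNH}. We prove a quantitative form of this fact by exchanging parts of two schedules.

\begin{lem}\label{lem:exchange}
Let $Z,Z'\in\Or(E)$ have the same edge set $S$, and let $w\in\Or(E\setminus S)$. Then
\[
F(Z+w)+F(Z')\le F(Z)+F(Z'+w)+K(Z)\norm{w}^2 .
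\]
\end{lem}

\begin{proof}
Consider one sample tree $T$, and put $\lambda=(1+d(Z,T)/m(Z))^{-1}$. Let $t$ and $t'$ be minimizing schedules for $Z$ and $Z'+w$. By Lem.~\ref{lem:schedule}, $t_a\ge\lambda$ for $a\in A\cap S$. Define schedules $s$ and $s'$ by
\[
(s_a,s'_a)=
\begin{cases}
(t_a,\;t'_a)&\text{if }a\in A\cap S,\\
(\min\{t'_a,\lambda\},\;0)&\text{if }a\in A\setminus S.
\end{cases}
\]
By Lem.~\ref{lem:schedule} again, it suffices to show that
\[
Q(Z+w,s)+Q(Z',s')\le Q(Z,t)+Q(Z'+w,t')+\norm{w}^2/\lambda .
\]
We compare the two sides edge by edge. Edges in $C$ or in $A\cap S$ contribute equally to both. For $a\in A\setminus S$ we have $w_a^2/s_a\le w_a^2/t'_a+w_a^2/\lambda$. If $b\in B$ is incompatible with an edge of $A\cap S$, then $t_b\ge\lambda$, so $s_b\le t_b$; also $s'_b\le t'_b$. For every other $b\in B$ we have $s_b\le t'_b$ and $s'_b=0\le t_b$. In both cases $b$ contributes no more to the left side than to the right.
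\end{proof}

\begin{proof}[\bf Proof of Thm.~\ref{thm:second}]
The function $\varphi=F'(X,\cdot)$ is Lipschitz on $\Or(E)$. It is convex because $DF(X;\cdot)$ is subadditive and positively homogeneous. For $0<\alpha\le1$, the tree $Z_\alpha=X+\alpha(Y-X)$ has edge set $E_Y$ and satisfies $m(Z_\alpha)\ge\alpha\,m(Y)$. Hence $K(Z_\alpha)\le c/\alpha$ for a constant $c$; in particular $K(Y)\le c$. Whenever $Y+q\in\Or(E)$, the definition of $F'$ gives
\begin{equation}\label{eq:rescale}
\varphi(Y+q)-\varphi(Y)=\lim_{\alpha\downarrow0}\frac{F(Z_\alpha+\alpha q)-F(Z_\alpha)}{\alpha}.
\end{equation}

For small $q$ tangent at $Y$, apply Lem.~\ref{lem:upper} at $Z_\alpha$ to $\alpha q$. By \eqref{eq:rescale},
\[
\varphi(Y+q)+\varphi(Y-q)-2\varphi(Y)\le2c\norm{q}^2 .
\]
So Lem.~\ref{lem:additive} shows that $\nabla\varphi(Y)$ exists and that $D\varphi(Y;u+w)=\langle\nabla\varphi(Y),u\rangle+D\varphi(Y;w)$.

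Next apply Lem.~\ref{lem:exchange} to the trees $Z_\alpha$ and $Y$, in both orders, with the vector $\alpha w$. Divide by $\alpha$ and use \eqref{eq:rescale} to obtain
\[
\bigl|\varphi(Y+w)-\varphi(Y)-DF(Y;w)\bigr|\le c\norm{w}^2 .
\]
Replacing $w$ by $\beta w$, dividing by $\beta$ and letting $\beta\downarrow0$ gives $D\varphi(Y;w)=DF(Y;w)=F'(Y,Y+w)$.
\end{proof}

\begin{proof}[\bf Proof of Thm.~\ref{thm:nested}]
Along a chain, or an initial part of one, let $h_i$ be the restriction of $DF(Y^{i-1};\cdot)$ to $\Or(E\setminus E^{i-1})$, and put $G^i=\nabla F'(Y^{i-1},Y^i)$. For $q$ vanishing outside $E^i\setminus E^{i-1}$ and $w\in\Or(E\setminus E^i)$, Thm.~\ref{thm:second} says that
\begin{equation}\label{eq:step}
Dh_i(P^i;q+w)=\langle G^i,q\rangle+h_{i+1}(w).
\end{equation}
By Cor.~\ref{cor:opt}, it suffices to show that $h_1\ge0$ if and only if a chain with the stated properties exists.

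Given such a chain, let $c_i$ be the common value of the coordinates of $G^i$ in $E^i\setminus E^{i-1}$. By homogeneity and \eqref{eq:step}, $c_i\sum_eP^i_e=Dh_i(P^i;P^i)=h_i(P^i)\ge0$, so $c_i\ge0$. For $q\ge0$, subadditivity and \eqref{eq:step} now give
\[
h_i(q+w)\ge Dh_i(P^i;q+w)\ge h_{i+1}(w).
\]
The domain of $h_{k+1}$ is $\{0\}$, so downward induction yields $h_1\ge0$.

Conversely, suppose that $Y^0,\dots,Y^{i-1}$ have been chosen, with $h_i\ge0$ and $E^{i-1}\ne E$. Let $P^i$ minimize $h_i$ on the unit simplex of $\Or(E\setminus E^{i-1})$, with value $c_i$, and put $Y^i=Y^{i-1}+P^i$. Then $F'(Y^{i-1},Y^i)=c_i\ge0$. By homogeneity, the function $h_i(v)-c_i\sum_ev_e$ is nonnegative on the domain of $h_i$. It vanishes at $P^i$, so \eqref{eq:step} gives
\[
\langle G^i,q\rangle+h_{i+1}(w)\ge c_i\sum_e(q_e+w_e).
\]
Taking $w=0$ and both signs of $q$ shows that $G^i\perp\Delta^i$. Taking $q=0$ shows that $h_{i+1}\ge0$, so the construction continues. The edge sets increase strictly and therefore reach $E$.
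\end{proof}

\section{Concluding remarks and further questions}\label{sec:conclusion}

The proofs use nothing about splits except that they are finite in number and that compatibility is a pairwise condition. They therefore apply unchanged to the space with one orthant for each clique of a finite graph.

The conditions above certify optimality relative to one orthant. An unresolved tree can lie in exponentially many orthants, and Skwerer, Provan and Marron ask for a fast way to verify optimality in all of them at once. We do not address that question. It would be interesting to know whether the dual of the convex program in Lem.~\ref{lem:schedule} provides useful certificates.

\end{document}
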